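\documentclass[11pt]{article}
\usepackage[a4paper,margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\cG}{\mathcal G}
\newcommand{\Ga}{\Gamma_{\mathrm{abs}}}
\newcommand{\Gr}{\Gamma_{\mathrm{refl}}}
\newcommand{\Gc}{\Gamma_{\mathrm c}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diver}{\operatorname{div}}

\title{Coupled Convergence of a Meshfree--Particle Method with Overlapping Stencils for Monotone Mean Field Games with Bounded Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

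\begin{document}
\maketitle

\begin{abstract}
We prove convergence of a fully coupled meshfree--particle solver for second-order mean field games (MFGs) on planar polygons with reflecting walls, exits and re-entrant corners. The solver, introduced by Wang and Peng, combines a monotone Hamilton--Jacobi--Bellman (HJB) scheme on a scattered cloud with particles, kernel density estimation and fictitious play. Convergence was known for one HJB solve at a prescribed density. We treat compact convex control sets, strongly convex control costs, bounded Lipschitz nondecreasing local couplings and linear density estimators. The main hypothesis is a local overlap condition on the Laplacian rows. For local rows with weights of the natural size, we show that it is equivalent to a uniform discrete gradient estimate. If it holds and the HJB scheme converges at prescribed sources, then the computed density, drift and value converge to the equilibrium. No relation is needed between the cloud spacing, the time step and the bandwidth, provided the total number of samples is large enough. On any sufficiently fine cloud, adding lower bounds to the stencil program and a buffer at the exits and vertices enforces the hypotheses and gives an algebraic rate, with an unspecified exponent. An example shows that without overlap the value can converge at first order while the density stays away from the equilibrium.
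\end{abstract}

\tableofcontents

\section{Introduction}

A crowd of agents who steer through a floor plan and dislike congestion is described, in the mean field limit of Lasry and Lions \cite{LL} and Huang, Malham\'e and Caines \cite{HMC}, by a backward HJB equation coupled to a forward Fokker--Planck (FP) equation. Wang and Peng \cite{WP} proposed a solver for this system that needs no mesh. It computes the value on a fixed scattered cloud, moves particles with the interpolated nodal drift, and averages their kernel density estimates. They proved that one HJB solve converges on polygons when the density is prescribed. They left open whether the solver converges to an equilibrium \cite[Sec.~6]{WP}.

The standard convergence proofs for coupled second-order MFGs take the forward operator to be the discrete adjoint of the linearized backward one. This is so for finite differences \cite{AP,BLP}, and for the finite element rates on polytopes, which concern stationary games with strongly monotone couplings \cite{OS}. For potential games on grids, the outer iteration has mesh-independent rates \cite{LiuP}. Nakamura and Saito \cite{NS} bound the discretization and iteration errors together for bounded local couplings. They work on a uniform periodic grid with a quadratic Hamiltonian, under a parabolic time-step restriction, and their discretization constant depends on the iteration number. Semi-Lagrangian schemes mollify the discrete value before differentiating it \cite{CS}. A particle method with error bounds is available for first-order displacement monotone games \cite{MO}.

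Without an adjoint, one needs convergence of the drift itself, and the viscosity theory \cite{BS} does not supply it. The drift comes from difference quotients over a distance $h$, while the value error is in general no smaller than order $h$. Gradient convergence follows from an energy identity for finite elements \cite{JS}, and from semiconcavity for a one-dimensional upwind scheme \cite{Inoue}. A scattered cloud offers neither symmetry nor translation invariance. Regularity estimates are known for positive difference operators on general meshes under structural assumptions on the mesh \cite{KT}, and for graph Laplacians on random clouds \cite{CGL,AV}. Here the cloud is arbitrary, and the weights come from an optimization that may set most of them to zero.

This last feature is a real obstruction. The Laplacian rows can split the cloud into interleaved classes that do not communicate. Each class then has its own error of order $h$, and a difference quotient across two classes is wrong by order one. We identify the local condition that excludes this, and prove convergence of the whole solver under it.

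\paragraph{Contributions.}
Throughout, the domain is a planar polygon, the control set is compact and convex, the control cost is strongly convex, and the coupling is local, bounded, Lipschitz and nondecreasing.
\begin{enumerate}
\item \textbf{Convergence of the coupled solver.} Suppose the interior rows are local, have weights of the natural size and overlap. Then convergence of the HJB scheme at prescribed sources implies convergence of the density, drift and value of the full random iteration (Theorem~\ref{thm:main}). The limit is joint in all five parameters, and strict monotonicity of the coupling is not needed.
\item \textbf{A gradient estimate on scattered clouds.} For such rows, overlap is necessary and sufficient for a scale-invariant interior gradient estimate (Theorem~\ref{thm:gradient}). The nodes need not be separated and the weights need not be symmetric.
\item \textbf{Rows with an algebraic rate on any fine cloud.} Lower bounds in the stencil program enforce overlap (Proposition~\ref{prop:anchor}). With a buffer of width $O(h)$ at exits and vertices, the total error is bounded by a positive power of the parameters.
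\item \textbf{Failure without overlap.} There are rows allowed by the construction of \cite{WP} for which the value converges at first order and the density does not converge to the equilibrium (Theorem~\ref{thm:failure}).
\end{enumerate}

\section{The game and its exact responses}

Let $\Omega\subset\R^2$ be a bounded connected Lipschitz polygon, possibly with holes, with vertex set $\Gc$. Each side is either absorbing or reflecting, and a point where the type changes counts as a vertex. Let $\Ga$ be the union of the closed absorbing sides and $\Gr:=\partial\Omega\setminus\Ga$. Put $Q:=(0,T)\times\Omega$ and $D:=\sigma^2/2>0$. The equilibrium solves
\begin{equation}\label{eq:mfg}
\begin{aligned}
-\partial_tu-D\Delta u+H(\nabla u)&=f(t,x,m), & u(T)&=G,\\
\partial_tm-D\Delta m+\diver(m\,b^*)&=0, & m(0)&=m_0,
\end{aligned}
\end{equation}
with $u=G$ and $m=0$ on $\Ga$, and $\partial_\nu u=0$ and $(D\nabla m-mb^*)\cdot\nu=0$ on $\Gr$. Here
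\[
H(p):=\max_{\alpha\in\cA}\{-\alpha\cdot p-\cL(\alpha)\},
\]
the maximizer is $\alpha^*(p)$, and $b^*:=\alpha^*(\nabla u)$. We assume throughout:
\begin{enumerate}
\item[(A1)] \emph{Data.} The set $\cA\subset\R^2$ is compact and convex, and $\cL$ is continuous and strongly convex on it. The function $f:\overline Q\times[0,\infty)\to\R$ is bounded, Lipschitz and nondecreasing in $m$. The cost $G\in C^3(\overline\Omega)$ has $\partial_\nu G=0$ on $\Gr$, and $m_0$ is a Lipschitz probability density.
\end{enumerate}
Then $H$ and $\alpha^*$ are Lipschitz, and
\begin{equation}\label{eq:convex}
\alpha\cdot p+\cL(\alpha)+H(p)\ge c\,|\alpha-\alpha^*(p)|^2,\qquad \alpha\in\cA .
\end{equation}
The positive constants $c,C$ may change from line to line. They depend on the data and on the constants in the hypotheses, and never on the discretization parameters.

\paragraph{Solution concept.}
Solutions are weak solutions in the energy class built on $\{v\in H^1(\Omega):v=0\text{ on }\Ga\}$. For a bounded measurable source $g$, let $u^g$ solve the HJB equation with right-hand side $g$. Let $b^g:=\alpha^*(\nabla u^g)$, and let $m^g$ solve the FP equation with drift $b^g$. The following facts are standard, and \eqref{eq:LL} is a form of the Lasry--Lions inequality \cite{LL}. They are derived in Appendix~\ref{app:cont}.

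\begin{lemma}[Exact responses]\label{lem:exact}
There is a constant $\overline m$ with $0\le m^g\le\overline m$ for all $g$. Moreover,
\begin{gather}
\|u^g-u^{g'}\|_{L^\infty(Q)}+\|b^g-b^{g'}\|_{L^2(Q)}+\sup_t\|m^g(t)-m^{g'}(t)\|_2\le C\|g-g'\|_{L^4(Q)},\label{eq:stab}\\
\int_Q(g-g')(m^g-m^{g'})\le-c\sup_t\|m^g(t)-m^{g'}(t)\|_2^2 .\label{eq:LL}
\end{gather}
The system \eqref{eq:mfg} has a unique solution $(u,m)$.
\end{lemma}

Since $\overline m$ does not depend on the source, a linear congestion cost $\zeta m$, $\zeta\ge0$, can be replaced by $\zeta\min\{m,\overline m\}$ without changing the equilibrium.

\section{Coupled meshfree--particle solver}\label{sec:solver}

We recall the solver of \cite{WP} in the form that we analyze. Fix $\Lambda\ge3$ and an aperture cap $\theta_+<\pi$.

\subsection{Cloud and rows}

A \emph{cloud of spacing $h$} is a set $\{x_i\}_{i=1}^{N_{\mathrm{col}}}\subset\overline\Omega$ that comes within $h$ of every point of $\overline\Omega$. Each node is a Dirichlet node, a copied node or a dynamic node. The row of a dynamic node $x_i$ uses points $x_i+z_{ij}$ that are nodes or ghosts. A \emph{ghost} is the mirror image of a node in a reflecting side, and carries the value of that node. The Laplacian row is
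\begin{equation}\label{eq:moments}
(LW)_i=\sum_{j\ne i}L_{ij}(W_j-W_i),\qquad L_{ij}\ge0,\quad\sum_{j\neq i}L_{ij}z_{ij}=0,\quad\sum_{j\neq i}L_{ij}z_{ij}z_{ij}^\top=2\,\mathrm{Id},
\end{equation}
with center weight $L_{ii}:=-\sum_{j\ne i}L_{ij}$. The quadratic program (QP) of \cite{WP} selects, on a given stencil, the row \eqref{eq:moments} of least Euclidean norm, center weight included.

A \emph{fan} is a cyclically ordered set of rays $z_{ij}$ that surround $x_i$ with adjacent angles in $(0,\theta_+]$. Decomposing $\alpha$ along the two rays that bracket it gives \cite[Lem.~3.5]{WP}
\begin{equation}\label{eq:fan}
\alpha=\sum_j\lambda^\alpha_{ij}z_{ij},\qquad\lambda_{ij}^\alpha\ge0,\qquad\sum_j\lambda^\alpha_{ij}|z_{ij}|\le C|\alpha| .
\end{equation}
Set $(A^\alpha W)_i:=\sum_j\lambda_{ij}^\alpha(W_j-W_i)$ and $H_i[W]:=\max_{\alpha\in\cA}\{-(A^\alpha W)_i-\cL(\alpha)\}$.

\subsection{Discrete HJB system}

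Let $\tau:=T/N_t$ and $t_n:=n\tau$. The discrete value $U=U[g]$ has $U^{N_t}_i=G(x_i)$ and, for $n<N_t$,
\begin{equation}\label{eq:scheme}
\frac{U_i^n-U_i^{n+1}}{\tau}-D(LU^n)_i+H_i[U^n]=g(t_{n+1},x_i)
\end{equation}
at dynamic nodes. At Dirichlet nodes $U_i^n=G(x_i)$, and at a copied node $U_i^n=U^n_{\iota(i)}$ for a fixed dynamic node $\iota(i)$. The system has a unique solution, and discrete subsolutions lie below discrete supersolutions \cite[Thm.~4.2 and App.~A.3]{WP}. The \emph{nodal drift} $\alpha_i^n$ is a measurably selected maximizer in $H_i[U^n]$ at dynamic nodes, and any point of $\cA$ at the others.

\subsection{Coupling with the particles}

The particles use the drift $b_h(t,x):=\sum_i\pi_i(x)\alpha_i^n$ for $t\in[t_n,t_{n+1})$. The measurable weights $\pi_i\ge0$ sum to one and vanish for $|x-x_i|>\Lambda h$. A particle at $X_n$ draws the displacement $\tau b_h(t_n,X_n)+\sigma\sqrt\tau Z_n$, with $Z_n$ standard normal. It travels this displacement with specular reflection at $\Gr$, and is killed if the path meets $\Ga$.

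The density estimator is $\cK\mu(x):=\int\Phi_\varepsilon(x,y)\,\mu(dy)$, with bandwidth $\varepsilon\le1$ and
\begin{equation}\label{eq:kernel}
0\le\Phi_\varepsilon(x,y)\le C\varepsilon^{-2}e^{-|x-y|/\varepsilon},\qquad
\Big|\int_\Omega\Phi_\varepsilon(x,y)\,dy-1\Big|\le\frac{C\varepsilon}{d(x)},
\end{equation}
where $d(x):=\dist(x,\partial\Omega)$. The image kernel on a rectangle satisfies \eqref{eq:kernel}. On any polygon, so does the Gaussian centered at $y$ and divided by its integral over $\Omega$. Both preserve mass.

Start from $M^0(t):=m_0$, and for $k=0,\dots,K-1$ do the following.
\begin{enumerate}
\item Put $g^k:=f(\cdot,\cdot,M^k)$, and compute $U^{(k)}:=U[g^k]$ and its drift $b_h^k$.
\item Draw $N$ new independent particles from $m_0$ and move them with $b_h^k$.
\item For $t\in(t_{n-1},t_n]$, put $\widetilde M^k(t,x):=N^{-1}\sum_l\Phi_\varepsilon(x,X_n^l)$, summed over the survivors.
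\item Update $M^{k+1}:=(kM^k+\widetilde M^k)/(k+1)$.
\end{enumerate}
This is fictitious play \cite{CH} with sampled responses. The output is $M^K$, together with $U^{(K)}$ and $b_h^K$ from one more HJB solve. The iteration reads $M^k$ only at the nodes.

\section{Gradient estimate and coupled convergence}

\paragraph{Standing hypotheses.}
Besides (A1), we use the following conditions on a family of clouds and rows.
\begin{enumerate}
\item[(A2)] \emph{Interior rows.} Every node with $d(x_i)\ge\Lambda h$ is dynamic. Its row uses no ghosts and only nodes within $\Lambda h$, it has $|L_{ii}|\le\Lambda h^{-2}$, and its fan rays have length at least $h/\Lambda$.
\end{enumerate}
At these nodes define the transition probabilities $P:=\mathrm{Id}+h^2L/(2\Lambda)$, and put $P_{ii}:=1$ elsewhere.
\begin{enumerate}
\item[(A3)] \emph{Overlap.} For each $R>0$ there are $n_R\in\mathbb N$ and $c_R>0$, independent of $h$, such that
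\[
\sum_l\min\{(P^{n_R})_{il},(P^{n_R})_{jl}\}\ge c_R
\]
whenever $|x_i-x_j|\le Rh$ and $d(x_i),d(x_j)\ge(n_R+1)\Lambda h$.
\item[(A4)] \emph{Convergence at prescribed sources.} For every Lipschitz $g$ and compact $\Omega'\subset\Omega$, we have $U[g]-u^g\to0$ uniformly on the grid points of $[0,T]\times\Omega'$ as $(h,\tau)\to0$.
\item[(A4$'$)] \emph{Buffered rows.} There are $\Lambda'>0$ and $\kappa\ge\kappa_0$ with the following properties. Nodes within $\kappa h$ of $\Ga$ are Dirichlet nodes. Any other node within $\kappa h$ of a vertex copies a node at distance between $2\kappa h$ and $3\kappa h$ from that vertex. All remaining nodes are dynamic, with rows supported in $\overline B(x_i,\Lambda'h)$ and ghosts taken only across a side that meets this ball.
\end{enumerate}
The threshold $\kappa_0$ depends on the data, $\theta_+$ and $\Lambda'$, and is fixed in Appendix~\ref{app:value}.

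Hypothesis (A4) is what Wang and Peng prove. The proof of \cite[Thm.~4.4]{WP} identifies the half-relaxed limits on $[0,T]\times\Omega$ for every family with local support that satisfies their row hypothesis (H3), if the boundary condition changes type only inside straight segments. Their limit is $u^g$, which is continuous and is a classical solution off $\Gc\cup\Ga$ by Lemma~\ref{lem:reg}. The alternative (A4$'$) gives a rate, and it can be met on any cloud.

\begin{proposition}[Anchored rows]\label{prop:anchor}
Let $\theta_+\ge2\pi/3$. For a suitable $\Lambda$, every cloud of sufficiently small spacing carries rows that satisfy \textup{(A2)}, \textup{(A3)} and \textup{(A4$'$)}, with constants independent of the cloud. Their Laplacian weights solve the QP with the added constraints $L_{ij}\ge c_*h^{-2}$, where $x_j\ne x_i$ ranges over the points within $5h$ of $x_i$ in a fixed maximal $h$-separated subset of the cloud, and $c_*>0$ is an absolute constant.
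\end{proposition}

\begin{proof}[Sketch]
Five distant points restore the moments that the lower bounds disturb. Two nearby walks can then follow the separated subset to a common node. See Appendix~\ref{app:anchor}.
\end{proof}

\begin{definition}[Nodal oscillation]
Let $r\in\mathbb N$ and $d(x_i)\ge2rh$. Nodal vectors $(v_k)_{-r^2\le k\le0}$ are \emph{caloric in $Q_r(x_i)$} if $v_{k+1}=Pv_k$ at the nodes of $B(x_i,rh)$ for $-r^2\le k<0$. Let $\omega(r)$ be the supremum of $|v_0(x_j)-v_0(x_i)|$ over the family, over all such $x_i$ and $v$ with $|v|\le1$, and over $|x_j-x_i|\le\Lambda h$.
\end{definition}

\begin{theorem}[Overlap and the gradient estimate]\label{thm:gradient}
Assume \textup{(A2)}. Then \textup{(A3)} holds if and only if $\sup_r r\,\omega(r)<\infty$. In that case, let $a\ge\Lambda h$ and $d(x_i)\ge2a$, and suppose that, at the nodes of $\overline B(x_i,2a)$ and for all $n<N_t$,
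\[
e^{N_t}=0,\qquad|e^n|\le\delta,\qquad\Big|\frac{e^n-e^{n+1}}\tau-DLe^n\Big|\le F .
\]
Then, with $C$ independent of $\tau$,
\begin{equation}\label{eq:gradient}
\frac{|e_j^n-e_i^n|}{h}\le C\Big(\frac\delta a+aF\Big)\qquad\text{for all $n$ and all }|x_j-x_i|\le\Lambda h .
\end{equation}
\end{theorem}

\begin{proof}[Sketch]
The difference of two independent walks has mean-zero isotropic increments, so in the plane it keeps returning to a bounded set. Overlap gives a chance to couple at each return, whence $\omega(r)\to0$. Comparison with the heat equation upgrades this to $\omega(r)\le C/r$. An average over time levels turns the implicit scheme into the explicit walk. See Appendix~\ref{app:gradient}.
\end{proof}

To state the main result, put
\[
\Theta:=\frac{\log(2KN_{\mathrm{col}}N_t)}{KN\varepsilon^2},\qquad\vartheta:=h+\tau+\varepsilon+\frac1K+\Theta,
\]
and, for $\Omega'\subset\overline\Omega$,
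\[
\mathrm{Err}(\Omega'):=\sup_{0<t\le T}\E\|M^K(t)-m(t)\|_{L^1(\Omega)}+\E\|b_h^K-b^*\|_{L^2(Q)}+\E\max_{n,\;x_i\in\Omega'}|U_i^{(K),n}-u(t_n,x_i)| .
\]

\begin{theorem}[Convergence of the coupled solver]\label{thm:main}
Assume \textup{(A1)--(A3)}, and run the solver of Section~\ref{sec:solver}.
\begin{enumerate}
\item[(i)] Under \textup{(A4)}, $\mathrm{Err}(\Omega')\to0$ as $\vartheta\to0$, for every compact $\Omega'\subset\Omega$.
\item[(ii)] Under \textup{(A4$'$)}, there are $C,\gamma>0$ such that $\mathrm{Err}(\overline\Omega)\le C\vartheta^\gamma$ for all sufficiently small $\vartheta$.
\end{enumerate}
\end{theorem}

\begin{proof}[Sketch]
Specular reflection preserves phase-space volume. This bounds the particle densities in every $L^q$, $q<\infty$, and leads to interior H\"older estimates for any bounded drift, accurate or not. Up to sampling noise, the nodal source therefore lies between two Lipschitz sources that are close in $L^4$. Comparison makes the value accurate, and Theorem~\ref{thm:gradient} makes the drift accurate. The mean computed response is then close to the exact response to $g^k$, with constants independent of $k$. Finally, \eqref{eq:LL} shows that these errors enter the iteration only through their average. The full proof is in Appendices~\ref{app:hjb} and~\ref{app:coupled}.
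\end{proof}

The theorem allows $h$, $\tau$ and $\varepsilon$ to be of the same order, as they are in the coupled runs of \cite{WP}. The sampling parameter $\Theta$ involves the total number $KN$ of trajectories, so even one particle per iteration gives convergence if $K$ is large enough.

\section{A game on a square without overlap}\label{sec:example}

Let $\Omega=(1,2)^2$ with all sides absorbing. Take
\[
\cA=\overline B(0,4),\qquad\cL=\tfrac12|\alpha|^2,\qquad f=\tfrac12|x|^2,\qquad G=x^{(1)}x^{(2)},
\]
where $x=(x^{(1)},x^{(2)})$, and any Lipschitz probability density $m_0$. Then $u=G$ and $b^*=-\nabla u$. The cloud is the uniform grid $(1,1)+h(p,q)$, $0\le p,q\le1/h$, with $1/h$ even. Boundary nodes are Dirichlet nodes, and the drift is interpolated from the nearest node. The interior rows are as follows, with offsets in units of $h$. A coordinate that would leave the square is moved back to the boundary.
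\begin{center}
\begin{tabular}{lll}
\hline
Node $(p,q)$ & Laplacian stencil & Fan rays\\
\hline
both even & $(\pm2,0)$, $(0,\pm2)$ & $(\pm2,0)$, $(0,\pm2)$\\
both odd & $(\pm2,0)$, $(0,\pm2)$ & $(\pm2,0)$, $(0,\pm2)$, $(-2,-2)$\\
$p$ odd, $q$ even & $(\pm1,0)$, $(\pm1,\pm2)$ & $(0,\pm1)$, $(\pm2,\pm1)$\\
$p$ even, $q$ odd & $(0,\pm1)$, $(\pm2,\pm1)$ & $(\pm1,0)$, $(\pm1,\pm2)$\\
\hline
\end{tabular}
\end{center}
We call these nodes \emph{even}, \emph{odd} and, in the last two lines, \emph{mixed}. The QP is feasible on each stencil. At a mixed node it puts weight $3/(4h^2)$ on the two near points and $1/(8h^2)$ on the four far ones. These rows are a possible output of \cite[Alg.~1]{WP}, with the listed stencils as initial stencils. They satisfy (A2), and (A4) holds by \cite{WP}.

\begin{theorem}[Failure without overlap]\label{thm:failure}
For this game and these rows, $|U^{(k),n}_i-u(t_n,x_i)|\le Ch$ for all $k,n,i$. Nevertheless, for any choice of $N$ and $K$,
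\[
\liminf_{(h,\tau,\varepsilon)\to0}\E\|M^K-m\|_{L^1(Q)}>0 .
\]
\end{theorem}

\begin{proof}[Sketch]
The even nodes are exact, and the odd nodes overestimate the value by order $h$. A mixed node takes its value from even nodes and reads its fan at odd ones, so it sees a spurious cost of order one for moving. See Appendix~\ref{app:failure}.
\end{proof}

The fans in this example are chosen to do harm, but loss of overlap needs no special choice. On the thirteen grid points within $2h$ of a node, the QP has by symmetry three weights $w_1,w_2,w_3\geq0$, ordered by distance, with $w_1+2w_2+4w_3=h^{-2}$. Its objective $4\sum w_l^2+16(\sum w_l)^2$ is least at $w_1=w_2=0$. The resulting Laplacian splits the grid into four classes.

\section{Conclusion}

For the games in (A1), monotone rows and convergence of the value do not by themselves make the meshfree--particle solver converge. With the interior conditions (A2) and (A3) they do. Anchored and buffered rows meet these conditions on any fine cloud and give an algebraic error bound for the complete computation.

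The exponent $\gamma$ and the threshold $\kappa_0$ are not computed, and the constants depend on $\sigma$. The benchmarks of \cite{WP} use unbounded controls, and their evacuation game also has a curved obstacle and a nonlinearly rescaled density estimator. These features are outside Theorem~\ref{thm:main}. We also do not decide whether the unmodified QP rows on Sobol clouds satisfy (A3).

\appendix

\section{Discrete constructions}

\subsection{Geometry and notation}

Put $r_{\mathrm c}(x):=\dist(x,\Gc)$ and $\rho(x):=\dist(x,\Gc\cup\Ga)$, so that $d\le\rho\le r_{\mathrm c}$. Fix $c_0\in(0,1/8)$ such that every ball $B(x,4c_0r_{\mathrm c}(x))$, $x\in\overline\Omega$, meets $\partial\Omega$ in at most one chord, lying in a single side. This is possible because adjacent sides meet at a positive angle and other sides are a positive distance apart; compare \cite[Lem.~B.8]{WP}. Reflection in the chord maps the exterior part of the ball into the interior part. So a function on $\Omega$ has an even and an odd extension to the ball.

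Let $\ell:=h+\sqrt\tau$, $r_\tau:=\sqrt\tau\log(1/\tau)$ and $C_f:=1+\sup|f|$. For $0<s\le1$, let $\cG_s$ be the set of sources on $\overline Q$ bounded by $3C_f$, with Lipschitz constant at most $2C_f/s$. We take $h$ and $\tau$ small throughout.

\subsection{Proof of Proposition~\ref{prop:anchor} (anchored rows)}\label{app:anchor}

Call the points of the separated subset \emph{anchors}. Every point of $\overline\Omega$ is within $2h$ of an anchor. Let $a\ge3$ be an absolute constant chosen below, put $\Lambda':=a+2$, and assign Dirichlet and copied nodes as in (A4$'$), with $\kappa\ge\max\{\kappa_0,\Lambda'/c_0\}$. At a remaining node $x_i$, anchors and their ghosts come within $2h$ of every point of $\overline B(x_i,ah)$.

Let $e_1,\dots,e_5$ be the vertices of a regular pentagon on the unit circle. The map
\[
w\mapsto\Big(\sum_lw_le_l,\ \sum_lw_le_le_l^\top\Big)
\]
is an isomorphism from $\R^5$ onto the pairs of a vector and a symmetric matrix, because it records the discrete Fourier coefficients of $w$. It sends $w_l\equiv4/5$ to $(0,2\,\mathrm{Id})$.

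Choose anchors or ghosts $x_i+z_l$ with $|z_l-ahe_l|\le2h$. Put weight $c_*h^{-2}$ on each anchor other than $x_i$ within $5h$ of $x_i$. There are at most $121$ of them. Add the weights $w_l/(ah)^2$ at the points $x_i+z_l$. The moment conditions \eqref{eq:moments} form a linear system for $w$, whose matrix is within $O(1/a)$ of the isomorphism above and whose right-hand side is within $O(ac_*)$ of $(0,2\,\mathrm{Id})$. For $a$ large and then $c_*$ small, its solution lies in $[1/2,1]^5$.

The constrained QP thus has a feasible row of norm at most $Ch^{-2}$, so its minimizer has $|L_{ii}|\le Ch^{-2}$. For $a$ large the rays $z_l$ form a fan with angles below $2\pi/3$. This gives (A4$'$), and (A2) for large $\Lambda$.

Now let $|x_i-x_j|\le Rh$ and $n_R:=\lceil R\rceil+1$. Divide the segment from $x_j$ to $x_i$ into $\lceil R\rceil$ equal pieces and take an anchor within $2h$ of each division point, ends included. Consecutive anchors are within $5h$. Each step along this path has probability at least $c_*/(2\Lambda)$, and staying put has probability at least $1/2$. Hence the walks from $x_j$ and from $x_i$ are each at the last anchor at time $n_R$ with probability at least $(c_*/(2\Lambda))^{n_R}$. This is (A3). \qed

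\section{Proofs for the HJB analysis}\label{app:hjb}

\subsection{Continuous estimates and proof of Lemma~\ref{lem:exact}}\label{app:cont}

For a measurable drift with $|b|\le\max_{\alpha\in\cA}|\alpha|$ and $T'\le T$, consider
\begin{equation}\label{eq:linear}
-\partial_tv-D\Delta v-b\cdot\nabla v=F,\qquad v=\psi\ \text{ at $t=T'$ and on }\Ga,\qquad\partial_\nu v=0\ \text{ on }\Gr .
\end{equation}
Write $[\cdot]$ for the H\"older seminorm of exponent $1/2$ in space and $1/4$ in time.

\begin{lemma}[Weighted regularity]\label{lem:reg}
There is $\beta\in(0,1/2]$ with the following properties.
\begin{enumerate}
\item[(a)] Solutions of \eqref{eq:linear} satisfy $\|v\|_{C^{\beta/2,\beta}([0,T']\times\overline\Omega)}\le C(\|F\|_{L^4}+\|\psi\|_{C^1})$.
\item[(b)] Let $F=0$ and $\psi\in C_c^\infty(\Omega)$. Extend $v$ to $[0,T']\times B(x,c_0r_{\mathrm c}(x))$, evenly across a reflecting chord and oddly across an absorbing one. The extension lies in $W_p^{1,2}$ for all $p<\infty$, solves the equation with the reflected drift, and has $|\nabla v|\le C\|\psi\|_{C^2}\,r_{\mathrm c}(x)^{\beta-1}$.
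\item[(c)] For $g\in\cG_s$ and $\rho=\rho(x)$, the even extension of $u^g$ to $[0,T]\times B(x,c_0\rho)$ satisfies
\[
[\nabla u^g]\le C\rho^{\beta-3/2},\qquad
|\nabla^2u^g|+|\partial_tu^g|+\rho^{1/2}\big([\nabla^2u^g]+[\partial_tu^g]\big)\le Cs^{-1}\rho^{\beta-2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Near a boundary point, multiply the polar angle by a constant so that the reflecting sides lie on one line, and reflect evenly. This map is bi-Lipschitz with constant Jacobian. The result solves a uniformly parabolic divergence-form equation with bounded measurable coefficients, in a disc or in a sector with Lipschitz Dirichlet data. The energy estimate and the De Giorgi--Nash bounds \cite[Ch.~III, \S\S7--10]{LSU} give (a). They apply to $u^g$, since $H(\nabla u^g)=H(0)-b\cdot\nabla u^g$ for a drift $b$ as above.

For (b) and (c), the reflected function is a weak solution on the ball of four times the stated radius. Its terminal value is smooth in (b). In (c) it is of class $C^{2,1}$, because $\partial_\nu G=0$. Subtract a constant and rescale a parabolic cylinder of radius comparable to $r_{\mathrm c}(x)$, or to $\rho$, to unit size. By (a) the rescaled function is $O(r_{\mathrm c}^\beta)$, or $O(\rho^\beta)$. The local $W^{1,2}_p$ estimate up to the terminal time \cite[Ch.~IV, \S10]{LSU} and Sobolev embedding give (b) and the first bound in (c). It follows that $[g-H(\nabla u^g)]\le C(s^{-1}+\rho^{\beta-3/2})$. The local Schauder estimate for the heat equation gives the second bound.
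\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exact}]
Since $H$ is Lipschitz and $b^g$ is bounded, both problems are well posed by the energy method. De Giorgi's truncation argument gives $0\le m^g\le\overline m$. The difference $w:=u^g-u^{g'}$ solves \eqref{eq:linear} with $F=g-g'$ and $\psi=0$. Lemma~\ref{lem:reg}(a) and the energy estimate bound the first two terms of \eqref{eq:stab}. The energy estimate for the FP equation gives
\begin{equation}\label{eq:energy}
\sup_t\|m^g(t)-m^{g'}(t)\|_2^2\le C\int_Q|b^g-b^{g'}|^2(m^g)^2\le C\int_Q|b^g-b^{g'}|^2m^g,
\end{equation}
which bounds the third. Testing the equation of $w$ with $m^g$ and using \eqref{eq:convex},
\[
\int_\Omega w(0)m_0=\int_Qm^g\big(g-g'+\cL(b^g)+b^g\cdot\nabla u^{g'}+H(\nabla u^{g'})\big)\ge\int_Qm^g\big(g-g'+c|b^g-b^{g'}|^2\big).
\]
Exchange $g$ and $g'$, add, and use \eqref{eq:energy} to get \eqref{eq:LL}.

The map $M\mapsto m^{f(\cdot,\cdot,M)}$ is continuous on $\{0\le M\le\overline m\}\subset L^2(Q)$, and its range is precompact by the Aubin--Lions lemma. Schauder's theorem gives an equilibrium. It is unique by \eqref{eq:LL} and the monotonicity of $f$.
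\end{proof}

\subsection{The value error of buffered rows}\label{app:value}

Let $g\in\cG_s$, and consider a dynamic row of radius $O(h)$ that lies in $B(x_i,c_0\rho(x_i))$. It acts on the even extension of $u^g$. Apply Taylor's formula with \eqref{eq:moments}, \eqref{eq:fan} and Lemma~\ref{lem:reg}(c). The Laplacian, the fan, the time difference and the time shift in $g$ each contribute at most $Cs^{-1}\rho^{\beta-2}\min\{1,(\ell/\rho)^{1/2}\}$. So the residual of $u^g$ in \eqref{eq:scheme} satisfies
\begin{equation}\label{eq:residual}
|\mathrm{res}_i^n|\le Cs^{-1}\ell^{\beta'}\rho(x_i)^{\beta'-2},\qquad\beta':=\beta/2 .
\end{equation}

\begin{lemma}[Value error]\label{lem:value}
Under \textup{(A4$'$)}, $|U[g]-u^g|\le Cs^{-1}\ell^{\beta'}$ at all grid points, for all $g\in\cG_s$.
\end{lemma}

\begin{proof}
Choose $r_0$ so that the balls $B(v,2r_0)$, $v\in\Gc$, are disjoint and each meets only the two sides at $v$. Let $\hat r$ be smooth and positive off $\Gc$, radial in each $B(v,r_0)$, equal to $|x-v|$ near $v$, and constant outside these balls. Let $\chi$ equal $1$ where $\rho\le c_0r_{\mathrm c}/2$ and $0$ where $\rho\ge c_0r_{\mathrm c}$, with $|\nabla^k\chi|\le Cr_{\mathrm c}^{-k}$ for $k\le3$. On the support of $\chi$, the function $\rho$ is locally the distance to a line. Put
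\[
\Psi:=\chi\rho^{\beta'}-C_0\,\hat r^{\beta'} .
\]
We have
\[
-\Delta(\chi\rho^{\beta'})\ge\beta'(1-\beta')\rho^{\beta'-2}-Cr_{\mathrm c}^{\beta'-2},\qquad\Delta\hat r^{\beta'}\ge\beta'^2r_{\mathrm c}^{\beta'-2}-C .
\]
So for $C_0$ large, $-D\Delta\Psi\ge3c\rho^{\beta'-2}-C$. Next to a reflecting side $\chi$ vanishes and $\hat r$ is even. Hence the even extension of $\Psi$ is smooth, with $|\nabla^k\Psi|\le C\rho^{\beta'-k}$ for $k=1,2,3$. At a dynamic node $\rho\ge\kappa h$, and
\[
-D(L\Psi)_i-\max_{\alpha\in\cA}|(A^\alpha\Psi)_i|\ge\Big(3c-\frac{C}{\kappa}\Big)\rho^{\beta'-2}-C\rho^{\beta'-1}-C\ge c\rho^{\beta'-2}-C_1
\]
once $\kappa$ is large. This requirement and $\kappa\ge2\Lambda'/c_0$ define $\kappa_0$.

Let $\delta:=C_2s^{-1}\ell^{\beta'}$ and $W:=\delta\big(\Psi+\|\Psi\|_\infty+1+C_1(T-t)\big)$. For $C_2$ large, \eqref{eq:residual} makes $u^g+W$ a supersolution and $u^g-W$ a subsolution on the dynamic rows. At Dirichlet nodes, $|u^g-G|\le Ch^\beta\le\delta\le W$. A copied node lies next to a vertex between two reflecting sides, where $\chi=0$. Therefore
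\[
W_i-W_{\iota(i)}\ge\delta C_0(2^{\beta'}-1)(\kappa h)^{\beta'}\ge Ch^\beta\ge|u^g(t_n,x_i)-u^g(t_n,x_{\iota(i)})|,
\]
again for $C_2$ large. Discrete comparison finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gradient} (overlap and the gradient estimate)}\label{app:gradient}

Coupling is used for regularity on random clouds in \cite{CGL}. The improvement in Step~2 follows the idea of Avellaneda and Lin \cite{AL}. In Steps 1--4 we measure lengths in units of $h$ and write $B_r:=B(x_i,r)$. An interior step of $P$ has length at most $\Lambda$, mean zero and covariance $\Lambda^{-1}\mathrm{Id}$. The function $\omega$ is nonincreasing and at most $2$.

\emph{Step 1: \textup{(A3)} implies $\omega(r)\to0$.} Let $Z$ be the difference of two independent walks. Its increments are bounded by $2\Lambda$, with conditional mean zero and covariance $2\Lambda^{-1}\mathrm{Id}$. The function $V(z):=(\log|z|)^{1/2}$ has
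\[
\Delta V=-\tfrac14|z|^{-2}(\log|z|)^{-3/2},\qquad\nabla^3V=O(|z|^{-3}).
\]
So there is $R\ge2\Lambda+3$, depending only on $\Lambda$, such that $V(Z)$ is a supermartingale while $|Z|>R$.

Start from $|Z|\le R':=R+2\Lambda n_R$. The probability of reaching $\{|z|\ge R''\}$ before $\{|z|\le R\}$ is at most $(\log R'/\log R'')^{1/2}$. Since $|Z_k|^2-4k/\Lambda$ is a martingale, the probability of reaching neither within $n'$ steps is at most $C(R''+2\Lambda)^2/n'$. Thus $Z$ enters $\{|z|\le R\}$ within $n'$ steps with a probability that tends to one as $n'\to\infty$, uniformly over the family.

When it enters, couple the next $n_R$ steps so that the endpoints agree with probability at least $c_R$. On success, move the walks together from then on. On failure $|Z|\le R'$, and we start again. Each walk is still a $P$-chain. Hence for each $\eta>0$ there is $n=n(\eta)$ such that walks from nodes within $\Lambda$ of each other agree at time $n$ with probability at least $1-\eta$. For large $r$, the first $n$ steps stay in $B_r$, where (A2) and (A3) apply. Then $v_0=P^nv_{-n}$ at both nodes, and $\omega(r)\le2\eta$.

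\emph{Step 2: $\omega(r)\to0$ implies $\omega(r)\le C/r$.} Fix a small $\theta$, and put $r':=\lfloor\theta r\rfloor$, $n:=2r'^2$ and $s:=\theta^{-2}$. In this step $C$ is independent of $\theta$, and $r$ is large depending on $\theta$.

Let $v$ be caloric in $Q_r(x_i)$ with $|v|\le1$. Nodes of $B_{3r/4}$ within distance $3$ of each other carry values of $v_{-n}$ that differ by at most $\omega(\lfloor r/4\rfloor)$. Extend $v_{-n}$ to the plane by its value at a nearest node, and mollify at scale $s$ to get $w_{-n}$. Chaining along segments in unit steps gives
\[
|w_{-n}-v_{-n}|\le Cs\,\omega(\lfloor r/4\rfloor)\le\theta^2\quad\text{at the nodes of }B_{r/2}.
\]
Let $w_k$ be the convolution of $w_{-n}$ with the Gaussian of covariance $(k+n)\Lambda^{-1}\mathrm{Id}$. Then $|\nabla^jw_k|\le C(s^2+k+n)^{-j/2}$ for $j\le3$. One Gaussian step and one step of $P$ have the same first and second moments, so
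\begin{equation}\label{eq:lindeberg}
|w_{k+1}-Pw_k|\le C(s^2+k+n)^{-3/2}\quad\text{in }B_r .
\end{equation}
These errors sum to at most $C/s$. By Doob's inequality, a walk from $B_{r/4}$ leaves $B_{r/2}$ within $n$ steps with probability at most $Cn/r^2$. Stopping the walk on leaving, we get
\[
|v_k-w_k|\le C\theta^2\quad\text{in }B_{r/4},\qquad-n\le k\le0 .
\]

Let $\tilde v$ be caloric in $Q_{r'}(x_i)$, with the initial and exterior values of $(v-w)\mathbf 1_{B_{r/4}}$. Then $|\tilde v|\le C\theta^2$. For $k\ge-r'^2$ the right-hand side of \eqref{eq:lindeberg} is at most $Cr'^{-3}$, so $|v_0-w_0-\tilde v_0|\le C/r'$ in $B_{r'}$. Also $|\nabla w_0|\le C/r'$. Therefore
\[
\omega(r)\le C\theta^2\omega(r')+C/r',\qquad\text{and so}\qquad r\,\omega(r)\le2C\theta\,r'\omega(r')+2C/\theta .
\]
Choose $\theta$ with $2C\theta\le1/2$. Induction on $r$ bounds $r\omega(r)$.

\emph{Step 3: the converse.} Suppose $\omega(r)\le C/r$. For any set $S$ of nodes, $v_k:=P^{k+r^2}\mathbf 1_S$ is caloric. Chaining from $x_i$ to $x_j$ gives
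\[
|P^{r^2}\mathbf 1_S(x_i)-P^{r^2}\mathbf 1_S(x_j)|\le C(R+1)/r
\]
whenever $|x_i-x_j|\le R$ and $d(x_i)\ge2r+R+1$. For $r$ large this is at most $1/2$, which is (A3) with $n_R=r^2$ and $c_R=1/2$.

\emph{Step 4: sources.} Suppose $|v|\le\delta$, and $|v_{k+1}-Pv_k|\le\phi$ in $B_r$ for $-r^2\le k<0$. Write $v$ as the caloric function with the same initial and exterior values, plus one term for each $0\le l<r^2$. The $l$th term starts from the residual at time $-l$ and is caloric afterwards, with zero exterior values. It is bounded by $\phi$. Hence
\begin{equation}\label{eq:duhamel}
|v_0(x_j)-v_0(x_i)|\le\delta\,\omega(r)+2\phi+\phi\sum_{l=1}^{r^2}\omega(\lfloor\sqrt l\rfloor)\le C(\delta/r+r\phi).
\end{equation}

\emph{Step 5: implicit time steps.} Return to the original units. Set $e$ to zero for $n>N_t$ and outside $\overline B(x_i,2a)$. Let $R^n:=(e^n-e^{n+1})/\tau-DLe^n$, so that $|R^n|\le F$ in $B(x_i,a)$ for all $n\geq0$. With $q:=2\Lambda D\tau/h^2$ this reads
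\[
(1+q)e^n-e^{n+1}=qPe^n+\tau R^n .
\]
The operator $(\mathcal Te)^n:=\sum_{l\ge0}q(1+q)^{-l-1}e^{n+l}$ is an average over time levels and commutes with $P$. Solving the recursion gives $e=P\mathcal Te+(\tau/q)\mathcal TR$.

Fix $n$ and put $v_k:=(\mathcal T^{|k|}e)^n$ for $k\le0$. Then $|v|\le\delta$, and $|v_{k+1}-Pv_k|\le h^2F/(2\Lambda D)$ in $B(x_i,a)$. Now \eqref{eq:duhamel} with $r=\lfloor a/h\rfloor$ gives \eqref{eq:gradient}. \qed

\subsection{From the value to the drift}

\begin{lemma}[Drift error]\label{lem:drift}
Assume \textup{(A2)} and \textup{(A3)}. Let $\ell^{\beta'}\le s^3$ and $s\le\delta$, with $\delta$ sufficiently small. Let $g\in\cG_s$, and let $U$ be the discrete value of any source bounded by $C_f$. If $|U-u^g|\le\delta$ at the grid points with $d\ge s/2$, then the drift of $U$ satisfies
\[
|b_h(t,x)-b^g(t,x')|\le C\delta^{1/4}\qquad\text{for }d(x)\ge3\sqrt\delta,\quad|x-x'|\le r_\tau .
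\]
\end{lemma}

\begin{proof}
Since $\beta'\le1/4$, we have $\ell^{1/4}\le s^3$. Let $e:=U-u^g$, and let $\mathcal D_i$ be the maximum of $|e_j^n-e_i^n|/h$ over $n$ and $|x_j-x_i|\le\Lambda h$. Where $d\ge s$, the residual \eqref{eq:residual} is bounded. By \eqref{eq:fan} and (A2), $|H_i[U^n]-H_i[u^g(t_n)]|\le C\mathcal D_i$. So at these nodes
\[
\Big|\frac{e_i^n-e_i^{n+1}}\tau-D(Le^n)_i\Big|\le C(1+\mathcal D_i).
\]

Put $w_i:=\min\{\sqrt\delta,(d(x_i)-s)_+\}$ and $S:=\max_iw_i\mathcal D_i$. If $w_i<4\Lambda h$, then $w_i\mathcal D_i\le8\Lambda\delta$. Otherwise apply \eqref{eq:gradient} with $a=w_i/4$. Since $w_j\ge w_i/2$ in $\overline B(x_i,2a)$, it gives $w_i\mathcal D_i\le C(\delta+w_i^2+w_iS)$. Hence $S\le C\delta+C\sqrt\delta\,S$, and $S\le C\delta$ for small $\delta$. Thus $\mathcal D_i\le C\sqrt\delta$ wherever $d(x_i)\ge2\sqrt\delta$.

Let $x,x'$ be as stated, $|x_i-x|\le\Lambda h$ and $t\in[t_n,t_{n+1}]$. By \eqref{eq:fan} and Lemma~\ref{lem:reg}(c), for all $\alpha\in\cA$,
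\[
|(A^\alpha U^n)_i-\alpha\cdot\nabla u^g(t,x')|\le C\sqrt\delta+C\delta^{-1}(\ell+r_\tau)^{1/2}\le C\sqrt\delta .
\]
So $\alpha_i^n$ attains $H(\nabla u^g(t,x'))$ up to $C\sqrt\delta$, and \eqref{eq:convex} gives $|\alpha_i^n-b^g(t,x')|\le C\delta^{1/4}$. Average with the weights $\pi_i(x)$.
\end{proof}

\section{Proofs for the particles and the coupled limit}\label{app:coupled}

\subsection{Particle densities}

Let $\mu_n$ be the sub-probability density of one particle at time $t_n$, for a given measurable drift $b_h$ with values in $\cA$. The next lemma assumes no accuracy of this drift. Duhamel formulas for Euler densities in the whole space are used in \cite{JM}.

\begin{lemma}[A priori bounds]\label{lem:density}
Let $2\tau^{1/8}\le\lambda\le1$.
\begin{enumerate}
\item[(a)] $\|\mu_n\|_q+\|\cK\mu_n\|_q\le C_q$ for every $q<\infty$.
\item[(b)] There is $\hat\mu$ with $\|\hat\mu\|_{C^{1/4}(\overline Q)}\le C\lambda^{-2}$ such that, on $\{d\ge2\lambda\}$, both $\mu_n$ (almost everywhere) and $\cK\mu_n$ (everywhere) are within $C\lambda^{-3}(\varepsilon^{1/4}+\tau)$ of $\hat\mu(t_n)$.
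\item[(c)] Every $m^g$ has $C^{1/4}$ norm at most $C\lambda^{-2}$ on $[0,T]\times\{d\ge\lambda\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Send a starting point and a displacement $(x,z)$ to the endpoint and the reflected displacement $(x',z')$. This map is defined when the path is not killed and avoids the vertices. Paths that hit a vertex form a null set. For each sequence of reflections the map has the form $(x,z)\mapsto(O(x+z)+y,Oz)$ with $O$ orthogonal. It is injective, since paths can be reversed. So it preserves Lebesgue measure, and $|z'|=|z|$.

Let $p_t$ be the Gaussian density of covariance $\sigma^2t\,\mathrm{Id}$. The transition operator is
\[
\mathcal Q_n\varphi(x)=\int\varphi(x')\,p_\tau\big(z-\tau b_h(t_n,x)\big)\,dz,
\]
where killed paths contribute zero. The ratio $p_\tau(z-\tau b)/p_\tau(z)$ has $L^q(p_\tau\,dz)$ norm $\exp((q-1)\tau|b|^2/(2\sigma^2))$. With $q'$ the conjugate exponent, H\"older's inequality gives
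\[
|\mathcal Q_n\varphi(x)|\le e^{C_q\tau}\Big(\int|\varphi(x')|^{q'}p_\tau(z')\,dz\Big)^{1/q'} .
\]
Integrating in $x$ and changing variables yields $\|\mathcal Q_n\varphi\|_{q'}\le e^{C_q\tau}\|\varphi\|_{q'}$. By duality, $\|\mu_{n+1}\|_q\le e^{C_q\tau}\|\mu_n\|_q$. The bound on $\cK\mu_n$ follows from \eqref{eq:kernel}.

(b) The same change of variables gives
\[
\mu_{n+1}(x')=\int\mu_n(x)\,p_\tau\big(z-\tau b_h(t_n,x)\big)\,dz',
\]
over those $z'$ for which $(x',z')$ has a preimage. The Gaussian factor is at most $p_\tau(z')e^{C|z'|}$, whose integral is $1+O(\sqrt\tau)$. So $\|\mu_n\|_\infty\le Ce^{C/\sqrt\tau}$.

For $t\in[t_n,t_{n+1})$, let $w(t)$ be the density in $\R^2$ of the free step $X_n+(t-t_n)b_h(t_n,X_n)+\sigma W_{t-t_n}$, where $W$ is a Brownian motion. As in (a), $\|w(t)\|_8\le C$. Between time levels, $\partial_tw-D\Delta w=-\diver J$ with $|J|\le Cw$. At a point with $d(x')\ge\tau^{1/8}$, displacements shorter than $\tau^{1/8}$ contribute equally to $\mu_{n+1}$ and to $w(t_{n+1}-)$. So the jump of $w$ there is at most
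\[
C\exp\big(C\tau^{-1/2}-c\tau^{-3/4}\big)\le C\tau^2 .
\]

Let $\chi$ equal $1$ on $\{d\ge\lambda\}$ and be supported in $\Omega\cap\{d>\lambda/2\}$, with $|\nabla^k\chi|\le C\lambda^{-k}$. Between time levels,
\[
(\partial_t-D\Delta)(\chi w)=-\diver(\chi J+2Dw\nabla\chi)+J\cdot\nabla\chi+Dw\Delta\chi .
\]
Let $\hat\mu$ solve the heat equation in $\R^2$ with this right-hand side, with initial value $\chi m_0$ and without jumps. Then $|\chi w-\hat\mu|\le C\tau$. The field under the divergence and the other two terms have $L^\infty_tL^8_x$ norm at most $C\lambda^{-2}$. Duhamel's formula and $\|\nabla^kp_t\|_{8/7}\le Ct^{-k/2-1/8}$ give $\|\hat\mu\|_{C^{1/4}}\le C\lambda^{-2}$.

For $d(x)\ge2\lambda$, split the integral $\cK\mu_n(x)$ at $|y-x|=\lambda$. By \eqref{eq:kernel}, the outer part is at most $C\varepsilon\lambda^{-3}$. The inner part differs from $\hat\mu(t_n,x)$ by at most $C(\tau+\lambda^{-2}\varepsilon^{1/4}+\lambda^{-3}\varepsilon)$.

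(c) Use the same Duhamel formula with $w=m^g$ and $J=m^gb^g$.
\end{proof}

\subsection{Weak error of the particle step}

We telescope along a backward solution, as is done for smooth domains in \cite{BGT,Go}. Lemma~\ref{lem:density}(a) controls the corners.

\begin{lemma}[Weak error]\label{lem:weak}
Let $r_\tau<\eta\le1$, and suppose $|b_h(t,x)-b^g(t,x')|\le\eta$ whenever $d(x)\ge\eta$ and $|x-x'|\le r_\tau$. Then, for $\psi\in C_c^\infty(\Omega)$ and all $n$,
\[
\Big|\int_\Omega\psi\,(\mu_n-m^g(t_n))\Big|\le C\|\psi\|_{C^2}\big(\tau^{\beta/4}+\eta^{1/4}\big).
\]
\end{lemma}

\begin{proof}
Let $\|\psi\|_{C^2}=1$, and let $v$ solve \eqref{eq:linear} with $b=b^g$, $F=0$ and $T'=t_n$. Since $\int\psi\,m^g(t_n)=\int v(0)m_0$, the error equals $\sum_{k<n}\int\mu_kE_k$, where $E_k:=\mathcal Q_kv(t_{k+1})-v(t_k)$. Let $Y_t:=x+tb_h(t_k,x)+\sigma W_t$. Outside an event of probability $O(\tau^2)$, it stays in $B(x,r_\tau)$ for $t\le\tau$.

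\emph{Near a vertex.} Suppose $c_0r_{\mathrm c}(x)\le r_\tau$. As $v$ is H\"older continuous and vanishes on $\Ga$, we have $|E_k(x)|\le Cr_\tau^\beta$. By Lemma~\ref{lem:density}(a) with $q=8/\beta$, these points carry mass at most $Cr_\tau^{2-\beta/4}$. Their total contribution is at most $C\tau^{-1}r_\tau^{2+3\beta/4}\le C\tau^{\beta/4}$.

\emph{Away from the vertices.} Otherwise extend $v$ as in Lemma~\ref{lem:reg}(b), and suppose $Y$ stays in $B(x,r_\tau)$. If the particle survives, its new position is $Y_\tau$ or the mirror image of $Y_\tau$, and $v(t_{k+1})$ has the same value at both. If it is killed, then $|v(t_{k+1},Y_\tau)|\le Cr_\tau^\beta$.

Apply It\^o's formula for $W^{1,2}_p$ functions \cite[Thm.~2.10.1]{Kr}, stopped on leaving the ball. Its drift term is $(b_h(t_k,x)-b(t_k+t,Y_t))\cdot\nabla v$, with $b$ the reflected extension of $b^g$. Therefore
\[
|E_k(x)|\le C\tau\,r_{\mathrm c}(x)^{\beta-1}\big(\eta+\mathbf 1_{\{d(x)<\eta\}}\big)+Cr_\tau^\beta\,\mathbb P_x(\text{killed in this step})+C\tau^2 .
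\]
Integrate against $\mu_k$ and sum over $k$. The first term gives $C\eta^{1/4}$, because $r_{\mathrm c}^{\beta-1}\in L^2(\Omega)$, $\|\mu_k\|_4\le C$ and $|\{d<\eta\}|\le C\eta$. The second gives $Cr_\tau^\beta$, because the total killed mass is at most one. The third gives $C\tau$.
\end{proof}

\subsection{One computed response}

Call a sufficiently small $s$ \emph{admissible} if
\[
\ell^{\beta'}\le s^3,\qquad\max\{\varepsilon,1/K,\Theta\}\le s,
\]
and $|U[g]-u^g|\le s$ at the grid points with $d\ge s/2$, for all $g\in\cG_s$. Fix an admissible $s$ and put $\lambda:=s^{1/24}$. From now on $\gamma\in(0,1]$ denotes an exponent that may decrease from line to line.

Let $\mu^k(t)$ be the particle density $\mu_n$ for the drift $b_h^k$, for $t\in(t_{n-1},t_n]$. Given the earlier iterations, $\widetilde M^k$ has mean $\cK\mu^k$. For $k\ge1$ write
\begin{equation}\label{eq:split}
M^k=\overline M^k+\Xi^k,\qquad\overline M^k:=\frac1k\sum_{j<k}\cK\mu^j,
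\end{equation}
and put
\[
\xi_k:=\|\Xi^k\|_{L^1(Q)}+\max_{n\ge1,\ d(x_i)\ge2\lambda}|\Xi^k(t_n,x_i)|,\qquad z_k:=\min\{1,s+\xi_k\},\qquad z_0:=1 .
\]

\begin{proposition}[Accuracy of one response]\label{prop:response}
Assume \textup{(A1)--(A3)}. Almost surely, for every $k$,
\[
\sup_t\|\cK\mu^k(t)-m^{g^k}(t)\|_1+\|b_h^k-b^{g^k}\|_{L^2(Q)}+\max_{n,\ d(x_i)\ge s/2}|U^{(k),n}_i-u^{g^k}(t_n,x_i)|\le Cz_k^\gamma .
\]
Under \textup{(A4$'$)} the maximum may be taken over all nodes.
\end{proposition}

\begin{proof}
The left-hand side is bounded, so we may assume that $z:=z_k$ is small. In particular $k\ge1$.

\emph{Lipschitz envelopes.} Let $y_l$ range over the grid points $(t_n,x_i)$ with $n\ge1$. For $y\in\overline Q$ define
\[
g^+(y):=\max_l\Big\{g^k(y_l)-\frac{2C_f}s|y-y_l|\Big\},\qquad g^-(y):=\min_l\Big\{g^k(y_l)+\frac{2C_f}s|y-y_l|\Big\}.
\]
Then $g^-\le g^k\le g^+$ at the grid points. Every $y$ is within $h+\tau\le s^3$ of a grid point. So $g^\pm\in\cG_s$, the extrema are attained within $2s$ of $y$, and up to $Cs^2$ the values $g^\pm(y)$ lie between the least and greatest grid values of $g^k$ within $2s$ of $y$.

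By Lemma~\ref{lem:density}(b), on $\{d\ge2\lambda\}$ the average $\overline M^k$ varies by at most $Cs^{1/8}$ over space--time distances $2s$. Hence
\[
|g^\pm-f(\cdot,\cdot,\overline M^k)|\le C(s^{1/8}+\xi_k)\quad\text{on }\{d\ge3\lambda\}.
\]
The remaining layer has area $O(\lambda)$, and $\|f(\cdot,\cdot,\overline M^k)-g^k\|_{L^1(Q)}\le C\xi_k$. All these sources are bounded, so
\begin{equation}\label{eq:envelope}
\|g^\pm-g^k\|_{L^4(Q)}\le Cz^\gamma .
\end{equation}

\emph{Value and drift.} Discrete comparison gives $U[g^-]\le U^{(k)}\le U[g^+]$. By admissibility, \eqref{eq:stab} and \eqref{eq:envelope}, we have $|U^{(k)}-u^{g^+}|\le Cz^\gamma$ where $d\ge s/2$. Under (A4$'$), Lemma~\ref{lem:value} gives this at all nodes. Lemma~\ref{lem:drift} now supplies the hypothesis of Lemma~\ref{lem:weak} for $g^+$, with $\eta=Cz^\gamma$. As the drifts are bounded, it also gives $\|b_h^k-b^{g^+}\|_{L^2(Q)}\le Cz^\gamma$.

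\emph{Density.} Lemma~\ref{lem:weak} bounds the weak error by $w\|\psi\|_{C^2}$, with $s\le w\le Cz^\gamma$. Put $a:=w^{1/5}$ and $\lambda':=a^{1/16}\ge\lambda$. For $d(x)\ge3\lambda'$, let $\psi$ be a mollifier of radius $a$ centered at $x$. Apply Lemma~\ref{lem:density}(b) and (c) with $\lambda'$. For all $t$,
\[
|\cK\mu^k(t,x)-m^{g^+}(t,x)|\le C\big(s^{1/8}+\lambda'^{-2}a^{1/4}+a^{-4}w\big)\le Cz^\gamma .
\]
Both functions are bounded in $L^2(\Omega)$, so the layer $\{d<3\lambda'\}$ contributes at most $C\lambda'^{1/2}$ to the $L^1$ norm. Finally, replace $g^+$ by $g^k$ in all three estimates, using \eqref{eq:stab} and \eqref{eq:envelope}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} (convergence of the coupled solver)}

\emph{Sampling noise.} Order the $kN$ particles by iteration. For fixed $(t,x)$, the quantity $kN\,\Xi^k(t,x)$ is a sum of $kN$ martingale differences. They are bounded by $C\varepsilon^{-2}$, and those of iteration $j$ have conditional variance at most $C\varepsilon^{-2}\cK\mu^j(t,x)$. Integrating in $x$ gives
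\begin{equation}\label{eq:variance}
\E\|\Xi^k(t)\|_2^2\le\frac C{kN\varepsilon^2},\qquad\E\|\widetilde M^k(t)\|_2^2+\E\|M^k(t)\|_2^2\le C\Big(1+\frac1{N\varepsilon^2}\Big).
\end{equation}
On $\{d\ge2\lambda\}$ we have $\cK\mu^j\le C\lambda^{-2}$. There Freedman's inequality \cite{Fr} gives
\[
\mathbb P\big(|\Xi^k(t,x)|>y\big)\le2\exp\big(-c\lambda^2kN\varepsilon^2y^2\big),\qquad0<y\le1 .
\]
A union bound over the grid points yields $\E\min\{1,\xi_k\}\le C\lambda^{-1}(K\Theta/k)^{1/2}$. Since $\Theta\le s$ and $1/K\le s$, Jensen's inequality gives, after decreasing the exponent on the right,
\begin{equation}\label{eq:noise}
\E z_K^{\gamma_1}+\frac1K\sum_{k<K}\E z_k^{\gamma_1}\le Cs^\gamma,
\end{equation}
where $\gamma_1$ is the exponent of Proposition~\ref{prop:response}.

\emph{Outer iteration.} We use a descent inequality of the kind familiar from conditional gradient methods \cite{LavP}. Let $g^*:=f(\cdot,\cdot,m)$ and
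\[
\mathcal E(M):=\int_Q\int_{m(t,x)}^{M(t,x)}\big(f(t,x,y)-g^*(t,x)\big)\,dy\,dx\,dt .
\]
As $f$ is nondecreasing, $0\le\mathcal E(M^k)\le\int_Q(g^k-g^*)(M^k-m)$. As $f$ is Lipschitz, the update gives
\[
\mathcal E(M^{k+1})\le\mathcal E(M^k)+\frac1{k+1}\int_Q(g^k-g^*)(\widetilde M^k-M^k)+\frac{C\|\widetilde M^k-M^k\|^2_{L^2(Q)}}{(k+1)^2}.
\]
Combining the two,
\[
(k+1)\mathcal E(M^{k+1})\le k\,\mathcal E(M^k)+\int_Q(g^k-g^*)(\widetilde M^k-m)+\frac{C\|\widetilde M^k-M^k\|^2_{L^2(Q)}}{k+1}.
\]
In expectation, $\widetilde M^k$ can be replaced by $\cK\mu^k$ in the integral. By Proposition~\ref{prop:response} it can then be replaced by $m^{g^k}$, at a cost $C\E z_k^{\gamma_1}$. Apply \eqref{eq:LL}, sum over $k<K$, and use \eqref{eq:variance} and \eqref{eq:noise}:
\[
\frac1K\sum_{k<K}\E\sup_t\|m^{g^k}(t)-m(t)\|_2^2\le Cs^\gamma+\frac{C\log(2K)}K\Big(1+\frac1{N\varepsilon^2}\Big)\le Cs^\gamma .
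\]
By \eqref{eq:split},
\[
M^K-m=\Xi^K+\frac1K\sum_{k<K}(\cK\mu^k-m^{g^k})+\frac1K\sum_{k<K}(m^{g^k}-m).
\]
At every time, each of the three terms has expected $L^1(\Omega)$ norm at most $Cs^\gamma$. Since $f$ is bounded and Lipschitz, $\E\|g^K-g^*\|_{L^4(Q)}\le Cs^\gamma$. Now use \eqref{eq:stab}, \eqref{eq:noise} and Proposition~\ref{prop:response} with $k=K$. We obtain
\begin{equation}\label{eq:final}
\mathrm{Err}(\{d\ge s/2\})\le Cs^\gamma\qquad\text{for every admissible }s,
\end{equation}
and the same bound for $\mathrm{Err}(\overline\Omega)$ under (A4$'$).

\emph{Conclusion.} Assume (A4) and fix a small $s$. The set $\cG_s$ is compact in $C(\overline Q)$. By comparison, $g\mapsto U[g]$ and $g\mapsto u^g$ are $T$-Lipschitz in the maximum norm. So the convergence in (A4) is uniform over $\cG_s$, and $s$ is admissible once $\vartheta$ is small. Letting $\vartheta\to0$ and then $s\to0$ in \eqref{eq:final} proves (i).

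Assume (A4$'$) and take $s:=\vartheta^{\beta/14}$. For small $\vartheta$ we have $\ell^{\beta'}\le2\vartheta^{\beta/4}\le s^3$, and Lemma~\ref{lem:value} bounds the value error on $\cG_s$ by $Cs^2\le s$. So $s$ is admissible, and \eqref{eq:final} proves (ii). \qed

\section{Proof of Theorem~\ref{thm:failure} (failure without overlap)}\label{app:failure}

The source does not depend on $m$, so $U$ is the same deterministic array at every iteration, and so is the selected drift $b_h$. Put $e:=U-u$. All Laplacian rows vanish on $u$, and
\begin{equation}\label{eq:fanerror}
(A^\alpha u)_i=\alpha\cdot\nabla u(x_i)+\sum_j\lambda_{ij}^\alpha z_{ij}^{(1)}z_{ij}^{(2)} .
\end{equation}
The residual of $u$ is therefore $O(h)$, and comparison gives $|e|\le Ch$. It follows that $|H_i[U^n]|\le C$.

\emph{Even nodes.} Together with the boundary nodes they form a closed system, and the sum in \eqref{eq:fanerror} vanishes on it. So $e=0$ and $\alpha_i^n=b^*(x_i)$ there.

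\emph{Odd nodes.} These also form a closed system with the boundary nodes. The sum in \eqref{eq:fanerror} is nonnegative. It is at least $h\min\{|\alpha^{(1)}|,|\alpha^{(2)}|\}$ when both components of $\alpha$ are negative, and hence at least $h/2$ when $|\alpha+\nabla u|\le1/2$. Completing the square gives $H_i[u]\le f(x_i)-h/2$ for $h\le1/4$. Let
\[
w(t,x):=(T-t)\prod_{l=1,2}(x^{(l)}-1)(2-x^{(l)}).
\]
For a small $c_1>0$ with $c_1w\le1$, the function $u+c_1hw$ is a subsolution of this system. So $e\ge c_1hw$ at the odd nodes and on the boundary.

The odd nodes alone form a cloud of spacing $2h$ whose walk is a lazy simple random walk, and this satisfies (A3). Apply \eqref{eq:gradient} to it with $\delta=Ch$, $F=C$ and $a=\sqrt h$. With \eqref{eq:convex}, this shows that $\alpha_i^n-b^*(x_i)\to0$ at odd nodes, uniformly on compact subsets of $\Omega$.

\emph{Mixed nodes.} Their Laplacian neighbors have $e=0$, so
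\[
\frac{e_i^n-e_i^{n+1}}\tau+\frac{2D}{h^2}e_i^n=O(1).
\]
Backward induction gives $|e_i^n|\le Ch^2$. Their fan neighbors are odd or boundary nodes, and $|\alpha|/(3h)\le\sum_j\lambda_{ij}^\alpha\le C|\alpha|/h$. Therefore
\[
(A^\alpha U^n)_i\ge\alpha\cdot\nabla u(x_i)+\big(\tfrac13c_1w(t_n,x_i)-Ch\big)|\alpha| .
\]
The left-hand side is positively homogeneous in $\alpha$. Comparing $\alpha:=\alpha_i^n$ with $t\alpha$ as $t\uparrow1$ gives $(A^\alpha U^n)_i+|\alpha|^2\le0$. Since $|\nabla u|\ge1$, it follows that $|\alpha_i^n|\le|\nabla u|-\frac13c_1w+Ch$, and then
\[
(\alpha_i^n-b^*)\cdot\nabla u\ge|\nabla u|\big(|\nabla u|-|\alpha_i^n|\big)\ge\tfrac13c_1w-Ch .
\]
The cells of the mixed nodes fill half of the area, periodically. So every weak-$*$ limit $\bar b$ of $b_h$ in $L^\infty(Q)$ satisfies
\begin{equation}\label{eq:bias}
(\bar b-b^*)\cdot\nabla u\ge\tfrac16c_1w>0\quad\text{almost everywhere in }Q .
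\end{equation}

\emph{The density.} Suppose $\E\|M^K-m\|_{L^1(Q)}\to0$ along a sequence with $(h,\tau,\varepsilon)\to0$. Since $\E M^K=\cK\mu$, we get $\cK\mu\to m$ in $L^1(Q)$. Lemma~\ref{lem:density} does not use (A3), and gives $\mu\to m$ in $L^1(Q)$. Pass to a subsequence along which $b_h$ converges weakly-$*$ to some $\bar b$. For $\varphi\in C_c^\infty(Q)$, Taylor's formula over one particle step gives
\[
\sum_n\tau\int_\Omega\mu_n\,(\partial_t\varphi+D\Delta\varphi+b_h\cdot\nabla\varphi)(t_n,x)\,dx=O(\sqrt\tau).
\]
Pass to the limit and subtract the equation of $m$. This yields $\int_Qm(\bar b-b^*)\cdot\nabla\varphi=0$.

Take $\varphi=\theta(t)\chi_\eta(x)u(x)$, with $0\le\theta\in C_c^\infty(0,T)$ and $\chi_\eta\in C_c^\infty(\Omega)$ equal to $1$ on $\{d\ge\eta\}$, $|\nabla\chi_\eta|\le C/\eta$. Since $m\in L^2(0,T;H_0^1(\Omega))$,
\[
\int_Qm|\nabla\chi_\eta|\le C\int_0^T\!\!\int_{\{d<\eta\}}|\nabla m|\to0\qquad\text{as }\eta\to0 .
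\]
Hence $\int_Q\theta\,m\,(\bar b-b^*)\cdot\nabla u=0$ for all such $\theta$. By \eqref{eq:bias} this forces $m\equiv0$, which contradicts $m(0)=m_0$. \qed

\end{document}
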